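# Optimal Min-Min Optimization with Coupled Constraints, General Norms and Hölder Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, strongly convex function of two blocks of variables, the Block Accelerated Method of Kovalev, Gasnikov and Malinovsky evaluates the $i$-th partial gradient only $\mathcal O(\sqrt{L_i/\mu_i}\log(1/\epsilon))$ times. Its analysis needs Euclidean norms, Lipschitz gradients and the absence of constraints. We remove all three restrictions. Our method is deterministic and allows any fixed number of blocks, each with its own norm, together with convex constraints and a regularizer that may couple the blocks. It keeps the same complexity, with no extra logarithmic factor. For blocks with Hölder gradients, and for problems that are not strongly convex, it attains the optimal single-block rate in every block simultaneously, up to an additive $\mathcal O(\log(1/\epsilon))$. The main tool is an averaging scheme that certifies a whole constrained accelerated run by the gradient at one point. We also prove that no deterministic method separates the complexities of two nonsmooth blocks.

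## 1 INTRODUCTION

The complexity of convex minimization with one gradient oracle is well understood [Nemirovski and Yudin, 1983, Nesterov, 2018]. When a problem has several oracles with different costs, each should be called only as often as its own part of the problem requires. For sums of functions, gradient sliding achieves this [Lan, 2016, Lan and Ouyang, 2016]. For the *min-min* problem

$$\min_{x,y}F(x,y),$$

Kovalev et al. [2022] achieved it with the Block Accelerated Method (BAM). Their theorem concerns unconstrained problems with Lipschitz gradients in Euclidean norms.

Many min-min problems fall outside this class. Transportation and soft clustering models involve simplices and entropy terms, for which the natural norm is $\ell_1$. Shared resource constraints tie the blocks together. Losses such as $|t|^p$ with $1<p<2$ have only Hölder continuous gradients. We show that complexity separation survives all of these features at once.

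### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

Let $E=E_1\times\dots\times E_m$ be a product of finite-dimensional normed spaces. The norms may differ between blocks. We denote each by $\|\cdot\|$ and its dual by $\|\cdot\|_*$. We consider

$$\min_{z=(z_1,\dots,z_m)\in Z}P(z):=f(z)+h(z),\tag{1}$$

where $Z\subset E$ is nonempty, closed and convex, and $h\colon Z\to\mathbb R$ is convex and lower semicontinuous. Neither $Z$ nor $h$ has to be separable. We write $z^*$ for a solution, $P^*=P(z^*)$, and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

Fix exponents $p_i\in(1,2]$ and $q_i\in[2,\infty)$, and put

$$\sigma_i=p_i+p_i/q_i-1.$$

The usual smooth, strongly convex case is $p_i=q_i=\sigma_i=2$.

**Assumption 1.1.** The function $f\colon E\to\mathbb R$ is convex and differentiable. There are constants $L_i>0$ such that

$$D_f(u,v)\le\frac{L_i}{2}\|u_i-v_i\|^{p_i}\quad\text{whenever $u$ and $v$ differ only in block $i$.}\tag{2}$$

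For $\lambda\in(0,\infty)^m$, call $W\colon Z\to\mathbb R$ *$\lambda$-uniformly convex* if it is lower semicontinuous and, for all $u,v\in Z$ and $s\in[0,1]$,

$$W((1-s)u+sv)\le(1-s)W(u)+sW(v)-s(1-s)\sum_i\frac{\lambda_i}{2}\|u_i-v_i\|^{q_i}.$$

Adding a convex lower semicontinuous function preserves this property. Such a $W$ has a unique minimizer $w$, and

$$W(u)\ge W(w)+\sum_i\frac{\lambda_i}{2}\|u_i-w_i\|^{q_i}\qquad(u\in Z).\tag{3}$$

We use either of the next two assumptions.

**Assumption 1.2.** The function $h$ is $\mu$-uniformly convex. We can solve the auxiliary problem $\min_{u\in Z}\{\langle c,u\rangle+h(u)\}$ for any $c\in E^*$.

**Assumption 1.3.** A solution $z^*$ exists. We know a function $\omega\ge0$ that is $(R_1^{-q_1},\dots,R_m^{-q_m})$-uniformly convex and satisfies $\omega(z^*)\le1$. We can solve the auxiliary problem $\min_{u\in Z}\{\langle c,u\rangle+ah(u)+\omega(u)\}$ for any $c\in E^*$ and $a\ge0$.

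For example, suppose block $i$ carries the $\ell_{q_i}$ norm and $\|z_i^*\|\le\rho_i$. By Clarkson's inequality, one may take

$$\omega(u)=\frac1m\sum_i\frac{\|u_i\|^{q_i}}{\rho_i^{q_i}},\qquad R_i=2\sqrt m\,\rho_i.\tag{4}$$

Our main result is a deterministic algorithm, the Recursive Block Accelerated Method (RBAM). Under Assumptions 1.1 and 1.2, it finds a feasible $\epsilon$-solution with the following number of evaluations of $\nabla_if$, for all $i$ in the same run:

$$\boxed{\begin{array}{ll}\mathcal O\left(\Big(1+\sqrt{\dfrac{L_i}{\mu_i}}\Big)\log\dfrac1\epsilon\right)&\text{if }p_i=q_i=2,\\[3mm]\mathcal O\left(\Big(\dfrac{L_i}{\mu_i^{p_i/q_i}\epsilon^{1-p_i/q_i}}\Big)^{1/\sigma_i}+\log\dfrac1\epsilon\right)&\text{otherwise.}\end{array}}$$

Under Assumptions 1.1 and 1.3, the count is $\mathcal O\big((L_iR_i^{p_i}/\epsilon)^{1/\sigma_i}+\log\frac1\epsilon\big)$. Inside the logarithms, $\epsilon$ is measured relative to the initial error. The hidden constants depend only on $m$ and the exponents, and they grow exponentially in $m$. Section 4 gives the precise statements and the lower bounds.

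The setting of BAM is the special case in which $m=2$, $p_i=q_i=2$, $Z=E$, the norms are Euclidean, $h(z)=\sum_i\frac{\mu_i}{2}\|z_i\|^2$ and $f=F-h$.

### 1.2 RELATED WORKS

The closest work is that of Kovalev et al. [2022]. BAM fixes the better-conditioned block and makes the gradient of a proximal subproblem in the other block small, using OGM-G [Kim and Fessler, 2021]. We keep its idea of fixing a block during an inner run. Its inner method relies on the subproblem being smooth and unconstrained, and on inner-product identities.

Randomized coordinate methods separate the complexities for smooth Euclidean problems [Allen-Zhu et al., 2016, Nesterov and Stich, 2017]. Hanzely et al. [2020] give a randomized accelerated Euclidean method that admits nonseparable regularizers. For unconstrained Euclidean saddle-point problems, Nguyen et al. [2026] obtain

$$\mathcal O\left(\sqrt{\kappa_i}\log\frac{\max_j\kappa_j}{\epsilon}\right)\text{ expected evaluations of }\nabla_if,\qquad\kappa_i=L_i/\mu_i.$$

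Their constant is independent of the number of blocks, while ours is not. Our guarantee is deterministic and covers constraints, general norms and Hölder gradients.

For sums of several functions, Kovalev and Borodich [2024] use recursive sliding, and Nguyen and Gasnikov [2026] treat Hölder summands. Our recursion over rescaled functions follows that pattern. Sliding, however, uses the fact that each oracle answer gives an affine minorant of one summand. A partial gradient gives no minorant of $f$ on $E$.

Kim et al. [2023] extend accelerated gradient-norm reduction to non-Euclidean spaces through mirror duality, and Pelleriti et al. [2026] treat Hölder gradients. Kim et al. point out that their construction does not appear to extend directly to constraints. Our Lemma 3.2 provides a constrained substitute for a small gradient. It uses the same pattern of convexity inequalities as the analysis of OGM-G.

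We also use dual averaging [Nesterov, 2009] and acceleration through optimistic predictions [Wang and Abernethy, 2018, Cutkosky, 2019]. Our gradient average is a dual-space analogue of the last-iterate reductions of Zamani and Glineur [2023] and Defazio et al. [2023]. The single-block rates go back to Nemirovski and Nesterov [1985]; see Diakonikolas and Guzmán [2024] for uniformly convex regularizers.

## 2 MAIN ALGORITHM

The outer loop maintains a regularizer $W^k$ and calls the inner algorithm $\mathrm{Solve}_1$ of Section 3.

> **Algorithm 1** Recursive Block Accelerated Method (RBAM)
>
> **Input:** $z^0\in Z$, $c^0\in E^*$, tolerances $\epsilon_k$.
>
> **For** $k=0,1,\dots$:
> 1. $W^k=h+\langle c^k,\cdot\rangle-\min_Z\{h+\langle c^k,\cdot\rangle\}$.
> 2. $(z^{k+1},y^{k+1},g^{k+1})=\mathrm{Solve}_1(f,h,W^k,\nabla f(z^k))$, run with tolerance $\epsilon_k$.
> 3. $c^{k+1}=(c^k+g^{k+1})/2$.

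Under Assumption 1.3, we instead set $W^k=\epsilon_k(\omega-\min_Z\omega)$ and omit step 3. Additive constants in the regularizers serve only the analysis and are never computed.

Define

$$r=\max_i\frac{p_i}{p_i-1},\qquad C=(4608\,r^2)^{1/\min_i\sigma_i}.$$

For a $\lambda$-uniformly convex regularizer and a tolerance $\epsilon>0$, put

$$n_i=\max\Big\{1,\big(L_i\lambda_i^{-p_i/q_i}\epsilon^{p_i/q_i-1}\big)^{1/\sigma_i}\Big\}.\tag{5}$$

Before each call of $\mathrm{Solve}_1$, we number the blocks so that $n_1\le\dots\le n_m$. If $p_i=q_i=2$ for every $i$, then (5) does not involve $\epsilon$, and we also allow $\epsilon=0$.

**Lemma 2.1.** *Let Assumption 1.1 hold, let $z^*$ solve (1), and let $z\in Z$. Let $W$ be $\lambda$-uniformly convex with $\min_ZW=0$. Let $(z^+,y,g)$ be the output of $\mathrm{Solve}_1(f,h,W,\nabla f(z))$ with tolerance $\epsilon$, and put $M=W+h+\langle g,\cdot\rangle$. Then $z^+\in Z$ and*

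$$P(z^+)-P^*+M(z^*)-\min_ZM\le\tfrac12(P(z)-P^*)+W(z^*)+\epsilon.\tag{6}$$

**Theorem 2.2.** *Let Assumption 1.1 hold.*

*(a) Under Assumption 1.2, the Lyapunov function $\Psi^k=P(z^k)-P^*+2W^k(z^*)$ satisfies*

$$\Psi^{k+1}\le\tfrac12\Psi^k+\epsilon_k.$$

*(b) Under Assumption 1.3, the function $\Psi^k=P(z^k)-P^*$ satisfies*

$$\Psi^{k+1}\le\tfrac12\Psi^k+2\epsilon_k.$$

*Iteration $k$ evaluates $\nabla_if$ at most $3C^in_i$ times and solves at most $6C^mn_m$ auxiliary problems. Here $n_i$ is given by (5) with $\epsilon=\epsilon_k$, and with $\lambda_i=\mu_i$ in (a) and $\lambda_i=\epsilon_kR_i^{-q_i}$ in (b).*

## 3 INNER ALGORITHM

A standard accelerated method certifies its output by an average of many gradients. If block 1 is fixed during the run, completing this certificate requires $\nabla_1f$ at every query point. We therefore ask for a certificate made of the gradient at *one* point, which one evaluation of $\nabla_1f$ can complete.

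A *task of level* $i\in\{1,\dots,m+1\}$ is a tuple $(\varphi,\psi,W,\hat g)$ with the following properties.

- The function $\varphi\colon E\to\mathbb R$ is convex, differentiable and independent of the blocks $j<i$. For $j\ge i$ it satisfies (2) with specified constants $\ell_j>0$.
- The function $\psi\colon Z\to\mathbb R$ is convex and lower semicontinuous.
- The regularizer $W$ is uniformly convex, and $\min_ZW=0$.
- The prediction $\hat g\in E^*$ satisfies $\hat g_j=0$ for $j<i$.

We measure prediction errors by

$$\Phi(\xi)=\max_{j\ge i}\ \sup_{s\ge0}\Big\{s\|\xi_j\|_*-\frac{\ell_j}{2}s^{p_j}\Big\},$$

with $\Phi=0$ at level $m+1$. A *$(\gamma,\delta)$-solution* of the task is a triple $(z,y,g)$ such that $z\in Z$, $y\in E$, $g=\nabla\varphi(y)$ and

$$\langle g,z-u\rangle+\psi(z)-\psi(u)+\gamma D_\varphi(z,y)\le W(u)+\delta+\Phi\Big(\frac{g-\hat g}{\gamma}\Big)\quad\text{for all }u\in Z.\tag{7}$$

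Two procedures call each other. $\mathrm{Solve}_i$ splits a task into tasks with smaller smoothness constants. $\mathrm{Freeze}_i$ then removes block $i$ from the smooth part of each of them.

For an integer $T\ge2$, define the weights

$$B_t=\Big(1-\Big(1-\frac{t}{T-1+r}\Big)^r\Big)^2\quad(0\le t<T),\qquad B_T=1.$$

For $1\le t\le T$, put

$$b_t=B_t-B_{t-1},\qquad\alpha_t=\frac{b_t}{B_t},\qquad\beta_t=\frac{b_t}{1-B_{t-1}},\qquad\theta_t=\frac{\beta_t}{\alpha_t}=\frac{B_t}{1-B_{t-1}}.$$

The loop lengths $T_i$ are defined by

$$K_0=1,\qquad T_i=\lceil C^in_i/K_{i-1}\rceil,\qquad K_i=K_{i-1}T_i.\tag{8}$$

> **Algorithm 2** $\mathrm{Solve}_i(\varphi,\psi,W,\hat g)$
>
> If $i=m+1$, return $(z,z,0)$, where $z=\arg\min_Z(\psi+W)$.
>
> Otherwise set $T=T_i$, $x^0=0$, $G^0=0$, $g^0=\hat g$ and $W_0=W$.
>
> **For** $t=1,\dots,T$:
> 1. $\varphi_t(v)=\theta_t\varphi((1-\alpha_t)x^{t-1}+\alpha_tv)$ and $\psi_t=b_t\psi-\beta_t\langle G^{t-1},\cdot\rangle$.
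> 2. $(v^t,\tilde v^t,\tilde g^t)=\mathrm{Freeze}_i(\varphi_t,\psi_t,W_{t-1},\beta_tg^{t-1})$.
> 3. $x^t=(1-\alpha_t)x^{t-1}+\alpha_tv^t$ and $y^t=(1-\alpha_t)x^{t-1}+\alpha_t\tilde v^t$.
> 4. $g^t=\tilde g^t/\beta_t$ and $G^t=(1-\beta_t)G^{t-1}+\beta_tg^t$.
> 5. $M_t=W+B_t\psi+\langle G^t,\cdot\rangle$ and $W_t=M_t-\min_ZM_t$.
>
> **Return** $(x^T,y^T,g^T)$.

The task in step 2 is assigned the constants $\theta_t\alpha_t^{p_j}\ell_j$. Points are averaged with $\alpha_t$, whereas gradients are averaged with $\beta_t$. Since $\beta_T=1$, the final average $G^T$ is the single gradient $g^T$.

> **Algorithm 3** $\mathrm{Freeze}_i(\varphi,\psi,W,\hat g)$
>
> 1. Compute $w=\arg\min_ZW$. Let $\pi v$ denote $v$ with block $i$ replaced by $w_i$.
> 2. Put $\psi'(v)=\psi(v)+\langle\hat g_i,v_i\rangle+W(v)/3$. Let $\hat g'$ be $\hat g$ with block $i$ set to zero.
> 3. $(z,y',g')=\mathrm{Solve}_{i+1}(\varphi\circ\pi,\ \psi',\ W/3,\ \hat g')$.
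> 4. Put $y=\pi y'$. Let $g$ be $g'$ with block $i$ replaced by $\nabla_i\varphi(y)$.
>
> **Return** $(z,y,g)$.

The task in step 3 keeps the constants $\ell_j$ for $j>i$. Block $i$ is frozen only inside $\varphi$ and still moves in the auxiliary problems. This is what allows $Z$ and $h$ to couple the blocks.

**Lemma 3.1.** *For $T\ge2$, the weights satisfy $\theta_t\alpha_t^{p_j}\le(2r/T)^{p_j}$ for all $t$ and $j$. Moreover, $B_t\le4B_{t-1}$ for $2\le t\le T$, and $1-B_{t-1}\le4(1-B_t)$ for $1\le t<T$.*

**Lemma 3.2.** *Let $\gamma\ge2$ and $T\ge2$. If every call in step 2 of Algorithm 2 returns a $(4\gamma,\delta)$-solution, then Algorithm 2 returns a $(\gamma,T\delta)$-solution.*

**Lemma 3.3.** *Let $\gamma\ge1$, let $W$ be $\lambda$-uniformly convex, and suppose that*

$$18\gamma^2\ell_is^{p_i}\le\lambda_is^{q_i}+\eta\qquad\text{for all }s\ge0.\tag{9}$$

*If step 3 of Algorithm 3 returns a $(2\gamma,\delta)$-solution, then Algorithm 3 returns a $(\gamma,\delta+\eta/3)$-solution.*

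**Theorem 3.4.** *Let Assumption 1.1 hold, and let $W$ be $\lambda$-uniformly convex with $\min_ZW=0$. With the choices (5) and (8), $\mathrm{Solve}_1(f,h,W,\hat g)$ returns a $(2,\epsilon)$-solution of the task with constants $\ell_j=L_j$. It evaluates $\nabla_if$ exactly $K_i\le2C^in_i$ times. It also solves at most $3K_m$ problems of the form $\min_Z\{\langle c,\cdot\rangle+ah+W\}$ with $a\ge0$.*

## 4 TOTAL COMPLEXITY

**Corollary 4.1.** *Let Assumption 1.1 hold. Let $\Delta\ge\Psi^0$, $0<\epsilon\le\Delta/2$ and $\epsilon_k=\frac18(\frac34)^k\Delta$. After $\lceil\log_{4/3}(\Delta/\epsilon)\rceil$ iterations, RBAM returns $z\in Z$ with $P(z)-P^*\le\epsilon$. The total number of evaluations of $\nabla_if$ is as follows.*

| Setting | Evaluations of $\nabla_if$ |
|---|---|
| Assumption 1.2, $p_i=q_i=2$ | $\mathcal O\big((1+\sqrt{L_i/\mu_i})\log(\Delta/\epsilon)\big)$ |
| Assumption 1.2, $p_i<q_i$ | $\mathcal O\big((L_i\mu_i^{-p_i/q_i}\epsilon^{p_i/q_i-1})^{1/\sigma_i}+\log(\Delta/\epsilon)\big)$ |
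| Assumption 1.3 | $\mathcal O\big((L_iR_i^{p_i}/\epsilon)^{1/\sigma_i}+\log(\Delta/\epsilon)\big)$ |

If Assumption 1.2 holds with all $p_i=q_i=2$, we can take $\epsilon_k=0$. Then $\Psi^k\le2^{-k}\Psi^0$, and no bound $\Delta$ is needed. In the setting of BAM, the choice $c^0=-\nabla h(z^0)$ gives

$$W^0(z^*)=\sum_i\frac{\mu_i}{2}\|z_i^0-z_i^*\|^2\le P(z^0)-P^*.$$

Hence $\Psi^0\le3(P(z^0)-P^*)$, and we recover the complexity of Kovalev et al. [2022].

The leading terms cannot be improved in general. Let $f$ depend on block $i$ alone, so that the other oracles return zero. For $L_i\ge\mu_i$, the first row then matches the classical Euclidean lower bound [Nemirovski and Yudin, 1983, Nesterov, 2018].

For the other rows we use Guzmán and Nemirovski [2015, Corollary 1 and Remark 1]. Let $1<p\le2\le q<\infty$, and consider convex functions whose gradient is $(p-1)$-Hölder with constant $L$ with respect to the $\ell_q$ norm. On an $\ell_q$ ball of radius $\rho$ and dimension at least $N$, every deterministic $N$-step first-order method has worst-case error

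$$\Omega\big(L\rho^p/N^{p+p/q-1}\big),$$

with a constant depending only on $q$. On a product of such balls, with $\omega$ from (4), this matches the leading term of the third row. It also matches that of the second row. Indeed, the regularizer $h=\epsilon\omega$ changes the objective by at most $\epsilon$ and has $\mu_i=\epsilon R_i^{-q_i}$.

Finally, the condition $p_i>1$ cannot simply be dropped. For nonsmooth $f$, fix a selection $g(z)\in\partial f(z)$, and let oracle $i$ return $f(z)$ and $g_i(z)$.

**Theorem 4.2.** *Let $N_1\ge1$ and $N_2\ge0$ be integers, and let $Z$ be the product of two Euclidean unit balls, each of dimension $2(N_1+N_2+1)$. Consider a deterministic method that calls oracle $i$ at most $N_i$ times. For any $L_1,L_2>0$ there are a convex function $f$, $L_i$-Lipschitz in block $i$, and a selection $g$ for which the output $z$ satisfies*

$$f(z)-\min_Zf\ge\min\{L_1,\ L_2/\sqrt{N_1}\}.$$

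Thus accuracy $\epsilon<L_1$ forces $N_1\ge L_2^2/\epsilon^2$, however large $N_2$ is. Block 1 alone would need only $\mathcal O(L_1^2/\epsilon^2)$ calls.

## 5 APPLICATIONS

### 5.1 ENTROPY-REGULARIZED PROBLEMS

Let each $z_i$ lie in the probability simplex in $\mathbb R^{d_i}$, and let

$$f(z)=\frac12\Big\|\sum_iQ_iz_i-b\Big\|_2^2,\qquad h(z)=\sum_i\mu_i\sum_jz_{ij}\log z_{ij}.$$

By Pinsker's inequality, Assumption 1.2 holds in the $\ell_1$ norms with $q_i=2$. The auxiliary problem is solved by a softmax. Assumption 1.1 holds with $p_i=2$ and $L_i$ equal to the largest squared Euclidean norm of a column of $Q_i$.

The Euclidean smoothness constant $\|Q_i\|_2^2$ can be $d_i$ times larger. The choice of norm can therefore save a factor of order $\sqrt{d_i}$ in the bound. Adding joint convex constraints changes only the auxiliary problem.

### 5.2 BLOCK SPLITTING COMBINED WITH SLIDING

Kovalev et al. [2022] suggest combining block separation with gradient sliding. Let $f=f_1+\dots+f_S$, where $f_s$ satisfies Assumption 1.1 with constants $L_{s,i}$ and exponents $2$. Let Assumption 1.2 hold with all $q_i=2$.

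Give each summand its own copy of $z$, and impose the constraint $z^{(1)}=\dots=z^{(S)}\in Z$. On this set, $h$ is uniformly convex in the $Sm$ blocks with parameters $\mu_i/S$, and the auxiliary problem keeps its form. For fixed $S$ and $m$, one run therefore evaluates each $\nabla_if_s$ only

$$\mathcal O\Big(\big(1+\sqrt{L_{s,i}/\mu_i}\big)\log\frac\Delta\epsilon\Big)\text{ times.}$$

## 6 DISCUSSION

Deterministic complexity separation does not depend on Euclidean geometry, on Lipschitz gradients, or on the feasible set being a product.

The result has several limitations. We have not optimized the constants: $C\approx136$ when all exponents equal 2, so BAM remains preferable in its own setting. We assume that the problem parameters are known. Since query points may leave $Z$, we need Assumption 1.1 on all of $E$. We also leave open the case of exactly one nonsmooth block, which lies between Corollary 4.1 and Theorem 4.2.

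## A PROOFS

For a task of level $i$, the function $\Phi$ is nonnegative, even and convex, and $\Phi(0)=0$. We use three properties:

$$\Phi\Big(\sum_ls_l\xi^l\Big)\le\sum_ls_l\Phi(\xi^l)\qquad\Big(s_l\ge0,\ \sum_ls_l\le1\Big),\tag{10}$$

$$\langle\xi_j,e\rangle\le\Phi(\xi)+\frac{\ell_j}{2}\|e\|^{p_j}\qquad(j\ge i,\ e\in E_j),\tag{11}$$

$$\Phi(\nabla\varphi(u)-\nabla\varphi(v))\le D_\varphi(u,v)\qquad(u,v\in E).\tag{12}$$

The first two are immediate. For (12), put $\xi=\nabla\varphi(u)-\nabla\varphi(v)$, and let $e$ be supported on one block $j\ge i$. Then

$$0\le D_\varphi(u-e,v)=D_\varphi(u,v)-\langle\xi,e\rangle+D_\varphi(u-e,u)\le D_\varphi(u,v)-\langle\xi_j,e_j\rangle+\frac{\ell_j}{2}\|e_j\|^{p_j}.$$

Optimizing over $e_j$ and $j$ gives (12).

The first two proofs rely on Theorem 3.4, which is proved below independently of them.

***Proof of Lemma 2.1.*** By Theorem 3.4, $(z^+,y,g)$ satisfies (7) with $\gamma=2$ and $\delta=\epsilon$. Taking $u=\arg\min_ZM$ and using $D_f\ge0$ gives

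$$\langle g,z^+\rangle+h(z^+)+D_f(z^+,y)\le\min_ZM+\epsilon+\Phi\Big(\frac{g-\nabla f(z)}{2}\Big).$$

Since $g=\nabla f(y)$, the left-hand side equals

$$P(z^+)-P^*+M(z^*)-W(z^*)+D_f(z^*,y).$$

Adding and subtracting $\nabla f(z^*)$, and using (10) and (12), we get

$$\Phi\Big(\frac{g-\nabla f(z)}{2}\Big)\le\tfrac12D_f(z^*,y)+\tfrac12D_f(z,z^*).$$

The optimality condition $\langle\nabla f(z^*),z-z^*\rangle+h(z)-h(z^*)\ge0$ implies $D_f(z,z^*)\le P(z)-P^*$. Combining these relations proves (6). □

***Proof of Theorem 2.2.*** Apply Lemma 2.1 with $W=W^k$ and $z=z^k$.

In case (a), $M=2h+2\langle c^{k+1},\cdot\rangle+\text{const}$, so $M-\min_ZM=2W^{k+1}$. Then (6) is the stated inequality.

In case (b), use $M(z^*)\ge\min_ZM$ and $W^k(z^*)\le\epsilon_k$.

The counts follow from Theorem 3.4, with one more evaluation of each partial gradient for $\nabla f(z^k)$. After division by a positive number, each minimization is an auxiliary problem of the assumed form. □

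***Proof of Lemma 3.1.*** Put $N=T-1+r\ge T$. For $t<T$, put $\tau_t=1-t/N$ and $\chi_t=1-\tau_t^r$, so that

$$B_t=\chi_t^2,\qquad1-B_t=\tau_t^r(1+\chi_t).$$

Let $p=p_j$. Then $p\le2$ and $r(p-1)\ge p$.

For $1\le t<T$, the mean value theorem gives $b_t\le2\chi_tr\tau_{t-1}^{r-1}/N$. Therefore

$$\theta_t\alpha_t^p=\frac{b_t^pB_t^{1-p}}{1-B_{t-1}}\le\Big(\frac{2r}{N}\Big)^p\chi_t^{2-p}\tau_{t-1}^{r(p-1)-p}\le\Big(\frac{2r}{T}\Big)^p.$$

For $t=T$, use $\tau_{T-1}=r/N<1$ to get

$$\theta_T\alpha_T^p=(1-B_{T-1})^{p-1}\le2^{p-1}(r/N)^{r(p-1)}\le(2r/T)^p.$$

The sequence $\chi_t$ is concave and $\chi_0=0$. Hence $\chi_t\le2\chi_{t-1}$, and so $B_t\le4B_{t-1}$, for $2\le t<T$. Also $\tau_{T-1}^r\le(1+1/r)^{-r}\le\frac12$, so $4B_{T-1}\ge1=B_T$.

Finally, for $1\le t<T$ we have $N-t\ge r$, and thus

$$\frac{1-B_{t-1}}{1-B_t}\le\Big(\frac{\tau_{t-1}}{\tau_t}\Big)^r\le\Big(1+\frac1r\Big)^r<4.\qquad\square$$

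***Proof of Lemma 3.2.*** Write $D=D_\varphi$, and put

$$e_t=D(x^t,y^t),\qquad\Phi_t=\Phi\Big(\frac{g^t-g^{t-1}}{4\gamma}\Big),\qquad\bar\Phi=\Phi\Big(\frac{g^T-\hat g}{\gamma}\Big).$$

For $0\le t<T$, let $A_t=B_t/(1-B_t)$. For $1\le t<T$, let $a_t=A_t-A_{t-1}>0$. Sums over $t<T$ start at $t=1$.

*Step 1: summing the certificates.* By the chain rule, $g^t=\nabla\varphi(y^t)$ and $D_{\varphi_t}(v^t,\tilde v^t)=\theta_te_t$. The function $\Phi$ belonging to the $t$-th task takes the value $\theta_t\Phi(\xi)$ at $\beta_t\xi$, because $\beta_t=\theta_t\alpha_t$. Also $G^t-G^{t-1}=\beta_t(g^t-G^{t-1})$. Thus (7) for that task reads

$$\langle G^t-G^{t-1},v^t\rangle+b_t\psi(v^t)+4\gamma\theta_te_t\le M_t(u)-\min_ZM_{t-1}+\delta+\theta_t\Phi_t,$$

where $M_0=W$.

We have $B_tx^t=B_{t-1}x^{t-1}+b_tv^t$, so $x^T=\sum_tb_tv^t\in Z$. Minimize the last display over $u$, sum over $t$, and apply Jensen's inequality to $\psi$. This gives

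$$S+\langle g^T,x^T\rangle+\psi(x^T)+4\gamma\sum_{t=1}^T\theta_te_t\le\min_ZM_T+T\delta+\sum_{t=1}^T\theta_t\Phi_t,\tag{13}$$

where we used $G^T=g^T$ and put

$$S=\sum_{t=1}^T\langle G^t-G^{t-1},v^t-x^T\rangle.$$

*Step 2: an identity for $S$.* Put $\xi^t=(G^t-G^{t-1})/b_t$ and $d^t=x^t-x^T$. By the definition of $\beta_t$,

$$g^t=G^{t-1}+(1-B_{t-1})\xi^t=G^t+(1-B_t)\xi^t.$$

Hence $g^t-g^{t+1}=(1-B_t)(\xi^t-\xi^{t+1})$ for $1\le t<T$. Summing by parts twice, with $A_0=B_0=0$ and $d^T=0$, we obtain

$$\begin{aligned}S&=\sum_{t=1}^T\langle\xi^t,B_td^t-B_{t-1}d^{t-1}\rangle=\sum_{t<T}A_t\langle g^t-g^{t+1},d^t\rangle\\&=\sum_{t<T}\big[A_t\langle g^{t+1},x^{t+1}-x^t\rangle+a_t\langle g^t,x^t-x^T\rangle\big].\end{aligned}$$

Rewrite each inner product using

$$\langle g^t,x^t-u\rangle=D(u,y^t)-e_t+\varphi(x^t)-\varphi(u).$$

The function values cancel, because

$$\sum_{t<T}A_t\big(\varphi(x^{t+1})-\varphi(x^t)\big)=\sum_{t<T}a_t\big(\varphi(x^T)-\varphi(x^t)\big).$$

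What remains is

$$S=\sum_{t<T}\big[A_tD(x^t,y^{t+1})+a_tD(x^T,y^t)-A_te_t\big]-A_{T-1}e_T.\tag{14}$$

*Step 3: bounding the prediction errors.* Lemma 3.1 gives $\theta_t\le4A_{t-1}$ for $t\ge2$, and $A_t\le4\theta_t$ for $1\le t<T$. Moreover, $\theta_1=B_1\le\min\{1,a_1\}$ and $\theta_T=1+A_{T-1}$.

For $t\ge2$, add and subtract $\nabla\varphi(x^{t-1})$. By (10) and (12),

$$\theta_t\Phi_t\le\frac{\theta_t}{4\gamma}\big(D(x^{t-1},y^t)+e_{t-1}\big)\le A_{t-1}\big(D(x^{t-1},y^t)+e_{t-1}\big).$$

For $t=1$, write

$$\frac{g^1-\hat g}{4\gamma}=\frac{g^1-\nabla\varphi(x^T)}{4\gamma}+\frac{\nabla\varphi(x^T)-g^T}{4\gamma}+\frac14\cdot\frac{g^T-\hat g}{\gamma}.$$

The same two properties give $\theta_1\Phi_1\le a_1D(x^T,y^1)+e_T+\bar\Phi$. Adding these bounds and using (14), we find

$$\begin{aligned}\sum_{t=1}^T\theta_t\Phi_t&\le S+2\sum_{t<T}A_te_t+(1+A_{T-1})e_T+\bar\Phi\\&\le S+8\sum_{t<T}\theta_te_t+\theta_Te_T+\bar\Phi.\end{aligned}$$

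Substitute this into (13). Since $4\gamma\ge8$ and $(4\gamma-1)\theta_T\ge\gamma$,

$$\langle g^T,x^T\rangle+\psi(x^T)+\gamma e_T\le\min_ZM_T+T\delta+\bar\Phi.$$

As $M_T=W+\psi+\langle g^T,\cdot\rangle$, this is (7) with error $T\delta$. □

***Proof of Lemma 3.3.*** Write $D=D_\varphi$, $p=p_i$ and $\bar\Phi=\Phi((g-\hat g)/\gamma)$. Fix $u\in Z$, and put $s_z=\|z_i-w_i\|$ and $s_u=\|u_i-w_i\|$.

By construction, $g=\nabla\varphi(y)$, $g_i'=0$ and $D_{\varphi\circ\pi}(z,y')=D(\pi z,y)$. The prediction term of the inner task is at most $\Phi((g-\hat g)/(2\gamma))\le\bar\Phi/2$. Its certificate therefore gives

$$\begin{aligned}&\langle g',z-u\rangle+\langle\hat g_i,z_i-u_i\rangle+\psi(z)-\psi(u)+2\gamma D(\pi z,y)\\&\qquad\le\tfrac23W(u)-\tfrac13W(z)+\delta+\tfrac12\bar\Phi.\end{aligned}\tag{15}$$

Apply (11) with $\xi=(g-\hat g)/\gamma$ and $e=2\gamma(z_i-u_i)$. Since $(2\gamma)^p\le4\gamma^2$ and $\|z_i-u_i\|^p\le2(s_z^p+s_u^p)$,

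$$\langle g_i-\hat g_i,z_i-u_i\rangle\le\tfrac12\bar\Phi+2\gamma^2\ell_i(s_z^p+s_u^p).\tag{16}$$

The vector $z-\pi z$ is supported on block $i$. By (2), (11) and (12),

$$\begin{aligned}D(z,y)&=D(z,\pi z)+D(\pi z,y)+\langle\nabla\varphi(\pi z)-g,z-\pi z\rangle\\&\le2D(\pi z,y)+\ell_is_z^p.\end{aligned}\tag{17}$$

Adding (15), (16) and $\gamma$ times (17) gives

$$\begin{aligned}&\langle g,z-u\rangle+\psi(z)-\psi(u)+\gamma D(z,y)\\&\qquad\le\tfrac23W(u)-\tfrac13W(z)+\delta+\bar\Phi+3\gamma^2\ell_i(s_z^p+s_u^p).\end{aligned}$$

By (9) and (3), the last term is at most $\frac13(W(z)+W(u)+\eta)$. This proves (7) with error $\delta+\eta/3$. □

***Proof of Theorem 3.4.*** *Loop lengths.* Put $n_0=1$, and note that $C\ge4$. If $K_{i-1}\le2C^{i-1}n_{i-1}$, then $C^in_i/K_{i-1}\ge2$. Hence $T_i\ge2$ and $K_i\le C^in_i+K_{i-1}\le2C^in_i$. By induction,

$$T_i\ge2,\qquad C^in_i\le K_i\le2C^in_i\qquad(1\le i\le m).$$

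*Condition (9).* Every task passed to $\mathrm{Freeze}_i$ has a $3^{1-i}\lambda$-uniformly convex regularizer. By Lemma 3.1, its constant in block $i$ satisfies

$$\ell_i\le L_i\prod_{j\le i}(2r/T_j)^{p_i}\le(4r^2)^iL_iK_i^{-p_i}.$$

We check (9) for this task with $\gamma=8^i$ and $\eta=\eta_i:=3^{1-i}\epsilon/K_i$. After multiplication by $3^{i-1}$, it suffices to show that

$$6(768r^2)^iL_iK_i^{-p_i}s^{p_i}\le\lambda_is^{q_i}+\epsilon/K_i.$$

By the weighted AM–GM inequality, the right-hand side is at least $\lambda_i^{p_i/q_i}(\epsilon/K_i)^{1-p_i/q_i}s^{p_i}$. The required inequality then follows from

$$K_i^{\sigma_i}\ge(4608r^2)^in_i^{\sigma_i}\ge6(768r^2)^iL_i\lambda_i^{-p_i/q_i}\epsilon^{p_i/q_i-1}.$$

Factors with exponent zero are read as 1.

*Accuracy.* Since $W\ge0$, $\mathrm{Solve}_{m+1}$ returns a $(\gamma,0)$-solution for every $\gamma$. Put $\delta_{m+1}=0$ and $\delta_i=T_i(\delta_{i+1}+\eta_i/3)$.

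Suppose that $\mathrm{Solve}_{i+1}$ returns $(2\cdot8^i,\delta_{i+1})$-solutions. By Lemma 3.3, $\mathrm{Freeze}_i$ returns $(8^i,\delta_{i+1}+\eta_i/3)$-solutions. By Lemma 3.2, $\mathrm{Solve}_i$ returns $(2\cdot8^{i-1},\delta_i)$-solutions. By backward induction, $\mathrm{Solve}_1$ returns a $(2,\delta_1)$-solution, where

$$\delta_1=\sum_iK_i\eta_i/3=\sum_i3^{-i}\epsilon\le\epsilon.$$

*Cost.* There are $K_i$ calls of $\mathrm{Freeze}_i$. In each, $\varphi$ is a positive multiple of $f$ composed with a known affine map. This map is constant on the blocks $j<i$, and it scales and translates the other blocks. Step 4 of Algorithm 3 therefore costs one evaluation of $\nabla_if$, and no other step evaluates a gradient.

There is one minimization per call of $\mathrm{Freeze}_i$ and one per call of $\mathrm{Solve}_{m+1}$. Their number is $\sum_iK_i+K_m\le3K_m$. Each objective is the sum of an affine function, a nonnegative multiple of $h$, and a positive multiple of the original $W$. □

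***Proof of Corollary 4.1.*** In both cases of Theorem 2.2, induction gives $\Psi^k\le(3/4)^k\Delta$. With $K=\lceil\log_{4/3}(\Delta/\epsilon)\rceil$, we get $P(z^K)-P^*\le\Psi^K\le\epsilon$.

Whatever the ordering of the blocks, iteration $k$ evaluates $\nabla_if$ at most $3C^mn_i$ times. In the first row, $n_i\le1+\sqrt{L_i/\mu_i}$. In the second and third rows, $n_i$ is at most

$$1+\big(L_i\mu_i^{-p_i/q_i}\epsilon_k^{p_i/q_i-1}\big)^{1/\sigma_i}\qquad\text{and}\qquad1+\big(L_iR_i^{p_i}/\epsilon_k\big)^{1/\sigma_i},$$

respectively. For $k<K$ we have $\epsilon_k\ge(4/3)^{K-1-k}\epsilon/8$. The negative powers of $\epsilon_k$ thus sum geometrically, and the terms equal to 1 sum to $K$. □

***Proof of Theorem 4.2.*** We adapt the resisting oracle of Nemirovski and Yudin [1983]. Let $z^1,\dots,z^n$ be the query points followed by the output, so that $n\le N_1+N_2+1$.

When $z^t$ is presented, choose a unit vector $w_t\in E_2$ orthogonal to $w_1,\dots,w_{t-1}$ and to $z_2^1,\dots,z_2^t$. Let $j(t)$ be the smallest maximizer of $\langle w_j,z_2^t\rangle$ over $1\le j\le t$. Report the value $L_2\langle w_{j(t)},z_2^t\rangle$. Report $g_1=0$ if oracle 1 was called, and $g_2=L_2w_{j(t)}$ if oracle 2 was called.

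At the end, choose a unit vector $v\in E_1$ orthogonal to every $z_1^t$. Let $J$ be the set of indices $j(t)$ arising in calls of oracle 1, so that $|J|\le N_1$. Define

$$f(z)=\max_{1\le j\le n}\big\{L_2\langle w_j,z_2\rangle+L_1\mathbf 1_{\{j\notin J\}}\langle v,z_1\rangle\big\},$$

and let $g(z)$ be the gradient of the active linear piece of smallest index. This function is convex and $L_i$-Lipschitz in block $i$.

We have $\langle v,z_1^t\rangle=0$, and $\langle w_j,z_2^t\rangle=0$ for all $j\ge t$. Hence the first active piece at $z^t$ is $j(t)$, and all the answers agree with $(f,g)$. In particular, $f(z^n)\ge0$.

Now consider the feasible point

$$z_1=-v,\qquad z_2=-N_1^{-1/2}\sum_{j\in J}w_j.$$

There, the pieces with $j\in J$ equal $-L_2/\sqrt{N_1}$, and all other pieces equal $-L_1$. Thus $\min_Zf\le-\min\{L_1,L_2/\sqrt{N_1}\}$, which proves the claim. □
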